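# Double Fairness with Estimated Counterfactuals: Minimax Rates under Independent and Mean-Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactually fair policy learning relies on covariates that are never observed. In an additive error model with $d$ covariates, Bian, Wang, Shi and Qi (2026) estimate them by a mean shift, which adds $\sqrt{d/n}$ to their regret bound for double fairness learning. We determine how far this term can be improved. Suppose that $d\le n$, the errors are sub-Gaussian, the number of policies is fixed, the outcome regressions are known, the policies and the fairness-related regression are $\beta$-Hölder, and the Pareto set satisfies a separation condition. If the errors are only mean-independent of the sensitive attribute, the minimax regret is of order $n^{-1/2}+(d/n)^{\beta/2}$. If they are independent of it, the minimax regret is of order $n^{-1/2}+(d/n)^{\beta}$, except at $\beta=1/2$, where the first term is exactly $n^{-1/2}\log n$. Independence is therefore worth a doubling of smoothness, even when the error law is unknown. The optimal estimators use placebo shifts and a paraproduct decomposition, and the lower bounds use discrete Gaussian errors on dense lattices. Under independence, the upper bound extends to VC classes and estimated regressions, with an extra logarithmic factor and a nuisance term.

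## 1 Introduction

Counterfactual fairness compares the treatment of an individual with the treatment the same individual would have received in another sensitive group (Kusner et al., 2017). Bian et al. (2026) apply this comparison both to the actions of a policy and to its outcomes. Their double fairness learning (DFL) framework seeks the most valuable policy that is Pareto optimal for the two resulting metrics.

The counterfactual covariates must be estimated. In the model $X=\theta(S)+\varepsilon\in\mathbb R^d$, they are obtained by shifting $X$ by the difference of the group means. The estimated shift has error of order $\sqrt{d/n}$, and Theorem 4 of Bian et al. (2026) adds this amount to the regret. The term does not depend on the size of the policy class, so it is present even when one chooses between two given scoring rules.

There is a good reason to expect that the term is unavoidable. Each fairness metric is a function of the unknown shift, and the minimax rate for a $\beta$-smooth function of a $d$-dimensional mean is $n^{-1/2}+(d/n)^{\beta/2}$ (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023). For Lipschitz policies this is $\sqrt{d/n}$.

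We show that this expectation is correct when $\mathbb E(\varepsilon\mid S)=0$ is the only link between the groups. It is wrong when $\varepsilon$ is independent of $S$, as in a structural causal model with exogenous errors. Table 1 lists the rates.

| Policies | Mean-independent errors | Independent errors |
|---|---|---|
| $\beta$-Hölder, $\beta\neq1/2$ | $n^{-1/2}+(d/n)^{\beta/2}$ | $n^{-1/2}+(d/n)^{\beta}$ |
| $1/2$-Hölder | $(d/n)^{1/4}$ | $n^{-1/2}\log n+\sqrt{d/n}$ |
| Lipschitz ($\beta=1$) | $\sqrt{d/n}$ | $n^{-1/2}+d/n$ |

*Table 1. Minimax regret for $d\le n$, a fixed number of policies, known regressions and sub-Gaussian errors, under the smoothness and separation conditions of Section 2.*

The gain has a simple source. Under independence, one can evaluate a metric by shifting the first group forward or the second group backward. Combining the two makes the bias a product of two errors, one for each group. For Lipschitz policies, root-$n$ regret then remains possible up to $d\asymp\sqrt n$, whereas mean independence permits it only for bounded $d$.

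Our lower bounds also delimit Theorem 4 of Bian et al. (2026). Its term $\sqrt{d/n}$ cannot be reduced under its own assumptions. Moreover, those assumptions admit $1/2$-Hölder policies for which every learner has worst-case regret of order at least $(d/n)^{1/4}$. The bound therefore needs a further condition to hold uniformly over distributions.

***Related Literature.*** Chen et al. (2024) and Wang et al. (2025) pursue counterfactual fairness by preprocessing with estimated counterfactuals. Minimax results are available for counterfactually fair regression with a known latent variable (Generali Lince et al., 2026) and for bandits with known counterfactual feature maps (Huh et al., 2026). Neither work addresses the cost of estimating the counterfactual map.

The closest statistical work is on smooth functionals of high-dimensional parameters (Nemirovski, 2000; Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Our mean-independent rate is the rate of that literature, and we attain it by a known extrapolation method (Jiao and Han, 2020). The new point there is that a two-policy DFL problem realizes it. The rates under independence are our main contribution, and to our knowledge they are new.

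Several of our tools are borrowed. The placebo estimator combines the iterated bootstrap (Hall and Martin, 1988) with the product bias familiar from doubly robust estimation (see Newey and Robins, 2018). For $\beta<1$ we use the paraproduct of Bony (1981) and the regularization of Lasry and Lions (1986). The lower bound places Nemirovski-type bumps on a lattice and uses the smoothing property of discrete Gaussians (Banaszczyk, 1993; Micciancio and Regev, 2007).

***Organization.*** Section 2 states the problem, Section 3 constructs the learners, and Section 4 gives the results. Section 5 discusses their scope. All proofs are in the Supplemental Materials.

## 2 Preliminary

We observe $n\ge2$ independent copies of $(S,X,A,R)$. Here $S\in\{0,1\}$ is the sensitive attribute, $X\in\mathbb R^d$ the covariates, $A\in\{0,1\}$ the action, and $R=(R^{(1)},R^{(2)})$ the primary and fairness-related outcomes. Their conditional means are $r(s,x,a)$ and $f(s,x,a)$. Throughout, $d\le n$, $p_s=P(S=s)\in[1/4,3/4]$, and $|\cdot|$ is the Euclidean norm.

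### 2.1 Counterfactual Covariates

Let $X=\theta(S)+\varepsilon$ and $\tau=\theta(1)-\theta(0)$. The counterfactual covariates are $X'=X+(1-2S)\tau$. We compare two assumptions on the errors.

**Assumption 2.1 (Mean Independence).** $\mathbb E(\varepsilon\mid S)=0$, and $\mathbb E(e^{u^\top\varepsilon}\mid S)\le e^{|u|^2/2}$ for all $u\in\mathbb R^d$.

**Assumption 2.2 (Independence).** Assumption 2.1 holds and $\varepsilon$ is independent of $S$.

The first is Assumption 4.5 of Bian et al. (2026) with a tail condition. In both, $\theta$ and the error law are unknown.

### 2.2 Fairness Metrics and Regret

A policy $\pi$ takes action 1 with probability $\pi(s,x)$. Put
$$f^\pi(s,x)=\pi(s,x)f(s,x,1)+\{1-\pi(s,x)\}f(s,x,0),$$
and define $r^\pi$ likewise. The value is $V(\pi)=\mathbb E\,r^\pi(S,X)$. For a function $h(s,x)=h_s(x)$, let
$$\Gamma(h)=\mathbb E\{h(S,X)-h(1-S,X')\}^2 .$$
The action and outcome fairness metrics are $\Delta_1(\pi)=\Gamma(\pi)$ and $\Delta_2(\pi)=\Gamma(f^\pi)$.

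For a policy class $\Pi$, let $\Pi_p$ be the set of policies that are Pareto optimal for $(\Delta_1,\Delta_2)$, assumed nonempty. Let $V^*=\sup_{\Pi_p}V$. The regret $\mu(\pi)=V^*-V(\pi)$ can be negative, so we follow Bian et al. (2026) and study $|\mu|$. We also use the Pareto gap (see Auer et al., 2016),
$$\operatorname{gap}(\pi)=\sup_{\pi'\in\Pi}\min_{j=1,2}\{\Delta_j(\pi)-\Delta_j(\pi')\},$$
which is nonnegative and vanishes on $\Pi_p$.

Fix $\beta>0$ and let $\ell=\lceil\beta\rceil$. For $u:\mathbb R^d\to\mathbb R$, let $\|u\|_\beta$ be the largest of $\sup_x\|D^ju(x)\|$ for $0\le j<\ell$ and the Hölder constant of order $\beta-\ell+1$ of $D^{\ell-1}u$. Derivatives are measured in operator norm.

**Assumption 2.3 (Smoothness).** $|r|\le1$, $\|f(s,\cdot,a)\|_\beta\le1$ and $\|\pi(s,\cdot)\|_\beta\le1$ for all $s$, $a$ and $\pi\in\Pi$.

**Assumption 2.4 (Separation).** For a known $L\ge1$, $V(\pi)-V^*\le L\operatorname{gap}(\pi)$ for all $\pi\in\Pi$.

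**Remark 1.** Let $M_\alpha=\max\{\alpha\Delta_1,(1-\alpha)\Delta_2\}$ and $d_{\rm TV}(\pi,\pi')=\sup|\pi-\pi'|$. Branch (ii) of Assumption 4.2 in Bian et al. (2026) states that $M_\alpha(\pi)-\inf_\Pi M_\alpha>ct$ whenever $d_{\rm TV}(\pi,\Pi_p)>t$. If it holds for all $\alpha\in(0,1)$ and $t>0$, then Assumption 2.4 holds with $L=\max(1,2/c)$.

Indeed, letting $\alpha$ tend to 0 and 1 shows that such a $\pi$ has both metrics positive. Choosing $\alpha$ with $\alpha\Delta_1(\pi)=(1-\alpha)\Delta_2(\pi)$ gives $\operatorname{gap}(\pi)\ge ct$. Finally, $V(\pi)-V^*\le2d_{\rm TV}(\pi,\Pi_p)$. We do not use their alternative branch (i).

### 2.3 Research Goal

To isolate the cost of estimating counterfactuals, we first let the learner know $r$ and $f$. For $N\ge2$, define
$$\mathcal R_{\rm M}(n,d)=\sup_{\Pi,r,f}\ \inf_{\widehat\pi}\ \sup_P\ \mathbb E_P|\mu(\widehat\pi)| .$$
The outer supremum is over triples satisfying Assumption 2.3 with $|\Pi|\le N$. The infimum is over possibly randomized learners with values in $\Pi$. The inner supremum is over distributions with regressions $r$ and $f$ that satisfy Assumptions 2.1 and 2.4. Define $\mathcal R_{\rm I}(n,d)$ in the same way with Assumption 2.2 in place of Assumption 2.1. Our goal is to find the order of both quantities.

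## 3 Double Fairness Learning with Estimated Counterfactuals

### 3.1 Policy Selection

Given estimates $\widehat V$, $\widehat\Delta_1$ and $\widehat\Delta_2$, compute $\widehat{\operatorname{gap}}$ from the estimated metrics and take
$$\widehat\pi\in\arg\max_{\pi\in\Pi}\ \{\widehat V(\pi)-2L\,\widehat{\operatorname{gap}}(\pi)\}.\tag{1}$$
This is an exact penalty in the sense of Clarke (1983).

**Proposition 1.** Let $\eta=\sup_\Pi|\widehat V-V|+4L\max_j\sup_\Pi|\widehat\Delta_j-\Delta_j|$. Any maximizer in (1) satisfies $\mu(\widehat\pi)\le2\eta$. Under Assumption 2.4, it also satisfies $|\mu(\widehat\pi)|\le2\eta$ and $L\operatorname{gap}(\widehat\pi)\le2\eta$.

We estimate $V(\pi)$ by the sample mean of $r^\pi$. It remains to estimate $\Gamma(h)$.

Let $m=\lfloor n/\{8(4\ell+2)\}\rfloor$. From each group take $4\ell+2$ disjoint blocks of $m$ observations, numbered $0,\dots,4\ell+1$. If $m=0$ or a group is too small, set every estimate of $\Gamma$ to zero. Write $\mathbb P_s$ for the average over block 0 of group $s$, and $\bar X_{s,b}$ for the mean of block $b$. Let $G_0,G_1,\dots$ be simulated independent $N(0,I_d)$ vectors.

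### 3.2 Mean-Independent Errors

Let $\widehat p_s$ be the sample proportion of group $s$, and put
$$\widehat\tau_j=\frac1j\sum_{b=1}^j(\bar X_{1,b}-\bar X_{0,b}+m^{-1/2}G_b),\qquad1\le j\le\ell .$$
Choose $w_1,\dots,w_\ell$ with $\sum_jw_j=1$ and $\sum_jw_jj^{-k}=0$ for $1\le k<\ell$. Define
$$\widehat\Gamma(h)=\sum_{j=1}^\ell w_j\sum_{s=0}^1\widehat p_s\,\mathbb P_s\big[h_s(X)-h_{1-s}\{X+(1-2s)\widehat\tau_j\}\big]^2.\tag{2}$$
For $\beta\le1$, this is a plug-in estimator.

### 3.3 Independent Errors with $\beta\ge1$: Placebo Shifts

Put $\widehat\tau=\bar X_{1,1}-\bar X_{0,1}+m^{-1/2}G_0$ and $Z_0=\widehat\tau-\tau$. The error $Z_0$ is unobserved, but comparing a group with itself produces exact copies of it. We call
$$Z_j=\bar X_{0,2j}-\bar X_{0,2j+1}+m^{-1/2}G_j,\qquad1\le j\le2\ell,$$
*placebo shifts*. Under Assumption 2.2, $Z_0,\dots,Z_{2\ell}$ are independent, identically distributed and symmetric.

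Let $U_j=Z_1+\dots+Z_j$ and $W_k=Z_{\ell+1}+\dots+Z_{\ell+k}$, with $U_0=W_0=0$. For $0\le j,k\le\ell$ with $(j,k)\ne(0,0)$, set
$$\widehat D_{jk}=\begin{cases}\mathbb P_0\{h_0(X+U_j)-h_1(X+\widehat\tau+W_{k-1})\}^2,&k\ge1,\\[2pt]\mathbb P_1\{h_0(X-\widehat\tau+U_{j-1})-h_1(X)\}^2,&k=0.\end{cases}$$
With $c_j=(-1)^j\binom\ell j$, define
$$\widehat\Gamma(h)=-\sum_{(j,k)\ne(0,0)}c_jc_k\widehat D_{jk}.\tag{3}$$
For Lipschitz $h$, this is $\widehat D_{01}+\widehat D_{10}-\widehat D_{11}$. It adds the forward and backward plug-in estimates and subtracts one in which both groups are perturbed.

### 3.4 Independent Errors with $\beta<1$: A Paraproduct

For rough functions, the fluctuation caused by $\widehat\tau$ must be reduced along with the bias. We split $h_0(x)h_1(y)$ by scale and always apply the estimated shift to the smoother factor.

For $k\ge0$ and $\lambda_k=2^{-k(2-\beta)}$, let
$$h_{s,k}(x)=\sup_z\inf_y\Big\{h_s(y)+\frac{|y-z|^2}{2\lambda_k}-\frac{|z-x|^2}{\lambda_k}\Big\},\qquad h_{s,-1}=0 .$$
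With $J=\lceil\log_2\sqrt{n/d}\,\rceil$, put
$$Q_s(x,y)=\sum_{k=0}^J\Big(h_s-\frac{h_{s,k}+h_{s,k-1}}2\Big)(x)\,\big(h_{1-s,k}-h_{1-s,k-1}\big)(y).$$
Using $\widehat\tau$ from Section 3.3, define
$$\widehat\Gamma(h)=\sum_{s=0}^1\mathbb P_s\big[h_s(X)^2-2Q_s\{X,X+(1-2s)\widehat\tau\}\big].\tag{4}$$

## 4 Theoretical Results

Constants depend only on $\beta$ and $L$ unless stated otherwise. Put $\kappa_n=\log n$ if $\beta=1/2$, and $\kappa_n=1$ otherwise.

**Theorem 1 (Fairness Evaluation).** Let $\mathcal H$ contain at most $N$ functions, $N\ge2$, each with $\|h_0\|_\beta,\|h_1\|_\beta\le1$.

(a) Under Assumption 2.1, estimator (2) satisfies
$$\mathbb E\max_{h\in\mathcal H}|\widehat\Gamma(h)-\Gamma(h)|\lesssim\sqrt{\log N/n}+(d/n)^{\beta/2}.$$

(b) Under Assumption 2.2, estimator (3) for $\beta\ge1$ and estimator (4) for $\beta<1$ satisfy
$$\mathbb E\max_{h\in\mathcal H}|\widehat\Gamma(h)-\Gamma(h)|\lesssim\kappa_n\sqrt{\log N/n}+(d/n)^{\beta}.$$

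Part (b) does not require $\Gamma(h)$ to be small, so it applies along the whole Pareto front. The next example shows that plug-in estimation does not share this gain.

**Example 1.** Let $p_1=1/2$ and $\theta\equiv0$. Independently of $S$, let $\varepsilon$ equal $0$ with probability $1/2$ and otherwise be uniform on $\{\pm1\}^d$. Take $h_0=0$, and let $h_1$ be $1/2$ plus a smooth bump at the origin of radius $\rho=c\sqrt{d/n}$ and height $b\asymp\rho^\beta$.

When $c$ and $d/n$ are small, the Paley–Zygmund and Markov inequalities show that the difference of group means has norm in $(\rho,1/2)$ with probability bounded below. On this event every shifted observation misses the bump. The plug-in estimator of Bian et al. (2026) then underestimates $\Gamma(h)$ by about $b/4\asymp(d/n)^{\beta/2}$.

**Theorem 2 (Minimax Regret).** Fix $\beta>0$, $L\ge1$ and $N\ge2$. For all $n\ge2$ and $1\le d\le n$,
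$$\mathcal R_{\rm M}(n,d)\asymp n^{-1/2}+(d/n)^{\beta/2},\qquad\mathcal R_{\rm I}(n,d)\asymp\kappa_nn^{-1/2}+(d/n)^{\beta},$$
with constants depending only on $\beta$, $L$ and $N$. The lower bounds hold with two policies, even if the learner knows the error law.

For $\beta\ge1$, root-$n$ regret is attainable under mean independence exactly when $d\lesssim n^{1-1/\beta}$. For $\beta>1/2$, it is attainable under independence exactly when $d\lesssim n^{1-1/(2\beta)}$.

**Remark 2.** For $\beta\ge1/2$, the instances that give the term $(d/n)^{\beta/2}$ satisfy Assumptions 4.1–4.6 of Bian et al. (2026), with exact nuisance functions and constants free of $n$ and $d$. Taking $\beta=1$ shows that their $\sqrt{d/n}$ cannot be reduced. Taking $\beta=1/2$ shows that no learner attains their Theorem 4 uniformly under those assumptions.

The reason is that their Assumption 4.6(ii) bounds the second moment of $\pi(S,X+t)-\pi(S,X)$ by a multiple of $|t|$. The metric responds to the first moment, which can be of order $|t|^{1/2}$. Our instances depend on $n$, so they do not contradict a statement about one fixed distribution.

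We next allow infinite policy classes and unknown regressions.

**Theorem 3 (VC Classes).** Suppose that Assumptions 2.2 and 2.4 hold and $|r|,|f|\le1$. Let $\Pi$ be a pointwise measurable class of VC-subgraph dimension $v\ge1$. Let $\widehat r$ and $\widehat f$ be fitted on an independent sample, and suppose that $(\Pi,\widehat r,\widehat f)$ satisfies Assumption 2.3. Put $e_n=\sum_a\mathbb E(|\widehat r-r|+|\widehat f-f|)(S,X,a)$. There is a learner with
$$\mathbb E|\mu(\widehat\pi)|+\mathbb E\operatorname{gap}(\widehat\pi)\lesssim\kappa_n\sqrt{v\log n/n}+(d/n)^\beta+e_n .$$

For Lipschitz policies and bounded $v$, this has the form of the bound of Bian et al. (2026), with $d/n$ in place of $\sqrt{d/n}$.

### 4.1 Deterministic Policies and Gaussian Errors

Two further results mark the limits of the doubling. The first shows that independence does not remove $\sqrt{d/n}$ for deterministic rules.

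**Theorem 4 (Deterministic Policies).** In the definition of $\mathcal R_{\rm I}$, replace Assumption 2.3 by the following conditions: $|r|\le1$, each $f(s,\cdot,a)$ is 1-Lipschitz and bounded by 1, every policy is $\{0,1\}$-valued, and $P$ satisfies
$$\mathbb E\sup_{|t|\le\delta}\{\pi(S,X+t)-\pi(S,X)\}^2\le2\delta\qquad\text{for all }\delta>0,\ \pi\in\Pi.\tag{5}$$
For fixed $N$ and $L$ and all $2\le d\le n$, the resulting minimax regret is of order $\sqrt{d/n}$.

Condition (5) implies Assumption 4.6(ii) of Bian et al. (2026). Separation here is still Assumption 2.4.

The second result shows that, for Lipschitz functions, the dimension matters only when the errors have fine structure. This is why our lower bounds use lattices.

**Proposition 2.** In Theorem 1(a), let $\beta=1$. Suppose that $\varepsilon=\varepsilon_0+\omega G$, where $G\sim N(0,I_d)$ is independent of $(S,\varepsilon_0)$ and $\omega^2\ge d/n$. Then estimator (2) satisfies $\mathbb E\max_{\mathcal H}|\widehat\Gamma-\Gamma|\lesssim\sqrt{\log N/n}$.

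## 5 Discussion

For Lipschitz policies, estimating counterfactuals costs $\sqrt{d/n}$ under mean independence and $d/n$ under independence. With a Gaussian error component of variance at least $d/n$, it costs no more than $n^{-1/2}$. The distinction between the first two models is easy to overlook, since both give the same formula for the counterfactual covariates.

Our rates are sharp in $n$ and $d$ for a fixed number of policies. We do not claim that the dependence on $N$, $v$ or $e_n$ is optimal. The doubling uses the squared form of the metrics, and the learners assume that $\beta$ is known.

# Supplemental Materials

## A Proofs and Auxiliary Lemmas

Write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The maximum absolute value of $N\ge2$ variables with norm at most $a$ has expectation at most $Ca\sqrt{\log N}$. In trigonometric and Fourier formulas, $\pi$ without a subscript is the usual constant.

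### A.1 Proof of Proposition 1

We have $|\widehat{\operatorname{gap}}-\operatorname{gap}|\le2\max_j\sup_\Pi|\widehat\Delta_j-\Delta_j|$. Hence the objective in (1) is uniformly within $\eta$ of $V-2L\operatorname{gap}$. Comparing $\widehat\pi$ with the members of $\Pi_p$ gives
$$V(\widehat\pi)-2L\operatorname{gap}(\widehat\pi)\ge V^*-2\eta,$$
so $\mu(\widehat\pi)\le2\eta$. Under Assumption 2.4, $V(\widehat\pi)\le V^*+L\operatorname{gap}(\widehat\pi)$. It follows that $L\operatorname{gap}(\widehat\pi)\le2\eta$ and $\mu(\widehat\pi)\ge-2\eta$. ∎

### A.2 Dimension-Free Concentration

Suppose that $\mathbb Ee^{u^\top W}\le e^{2|u|^2}$ for all $u\in\mathbb R^d$. A $1/2$-net of the sphere gives $P(|W|>x)\le5^de^{-x^2/32}$, which is at most $e^{-x^2/64}$ for $x\ge11\sqrt d$. Thus
$$\big\||W|\,1\{|W|>11\sqrt d\}\big\|_{\psi_2}\le C,\qquad\mathbb E|W|^q\le C_qd^{q/2}.\tag{6}$$

**Lemma 1.** Let $W$ be as above and let $F$ be 1-Lipschitz. Let $G\sim N(0,I_d)$ be independent of a random vector $\Xi$, and put
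$$\phi(t)=\mathbb E|F(\Xi+t+\sigma G)-F(\Xi+\sigma G)| .$$
If $a>0$ and $a^2d\le K\sigma^2$, then $\|\phi(aW)\|_{\psi_2}\le C_Ka$.

*Proof.* The gradient of $F$ exists almost everywhere. The matrix $M=\mathbb E(\nabla F\nabla F^\top)(\Xi+\sigma G)$ is positive semidefinite with trace at most 1. The likelihood ratio of $N(yt,\sigma^2I_d)$ to $N(0,\sigma^2I_d)$ has second moment $e^{y^2|t|^2/\sigma^2}$. By Cauchy–Schwarz,
$$\phi(t)\le\int_0^1\mathbb E|t^\top\nabla F(\Xi+yt+\sigma G)|\,dy\le e^{|t|^2/(2\sigma^2)}(t^\top Mt)^{1/2}.$$
Also $\phi(t)\le|t|$. Therefore
$$\phi(aW)/a\le e^{121K/2}(W^\top MW)^{1/2}+|W|\,1\{|W|>11\sqrt d\}.$$
Write $W^\top MW=\sum_i\gamma_i(u_i^\top W)^2$ with unit vectors $u_i$, $\gamma_i\ge0$ and $\sum_i\gamma_i\le1$. Convexity of the exponential gives $\|(W^\top MW)^{1/2}\|_{\psi_2}\le C$. Now apply (6). ∎

**Lemma 2.** Let $\xi_1,\dots,\xi_m$ be independent with $\mathbb Ee^{u^\top\xi_i}\le e^{|u|^2}$, and suppose that $d\le Km$. Put $Y=m^{-1}\sum_i\xi_i+m^{-1/2}G$, with $G\sim N(0,I_d)$ independent of the $\xi_i$. If $Y_1,\dots,Y_k$ are independent copies of $Y$ and $F$ is 1-Lipschitz in each argument, then
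$$\|F(Y_1,\dots,Y_k)-\mathbb EF(Y_1,\dots,Y_k)\|_{\psi_2}\le C_Kk\,m^{-1/2}.$$

*Proof.* Revealing the $Y_j$ one at a time reduces the claim to $k=1$. Let $\sigma=m^{-1/2}$ and $\bar F=\mathbb E\{F(Y)\mid\xi_1,\dots,\xi_m\}$. Gaussian concentration gives $\|F(Y)-\bar F\|_{\psi_2}\le C\sigma$.

Consider the Doob martingale of $\bar F$. Condition on $\xi_1,\dots,\xi_{i-1}$ and put $\Xi=m^{-1}\sum_{j\ne i}\xi_j$. The $i$th increment is the centered version of $g(\xi_i)$, where
$$g(x)=\mathbb E\{F(\Xi+x/m+\sigma G)-F(\Xi+\sigma G)\}.$$
Lemma 1 with $a=1/m$ bounds its conditional $\psi_2$ norm by $C_K/m$. Multiplying the conditional moment generating functions gives $\|\bar F-\mathbb E\bar F\|_{\psi_2}\le C_Km^{-1/2}$. ∎

### A.3 Proof of Theorem 1

We may assume that $m\ge1$, since otherwise $n$ is bounded. Then $m\asymp n$. A group has fewer than $n/8$ observations with probability at most $2e^{-n/32}$, which contributes negligibly. We condition on $S_1,\dots,S_n$ outside this event.

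Put $\delta=\sqrt{d/n}$. By (6), every shift error and placebo shift $Z$ satisfies $\mathbb E|Z|^q\le C_q\delta^q$.

Each estimator is a fixed linear combination of averages of bounded functions over the blocks numbered 0. Boundedness of $Q_s$ is checked below. These blocks are independent of the shifts. By Hoeffding's inequality, replacing each average by its conditional mean given the shifts costs $O(\sqrt{\log N/n})$ in expected maximum. Replacing $\widehat p_s$ by $p_s$ costs $O(n^{-1/2})$. It remains to study the conditional means.

**Part (a).** Let
$$F(z)=\sum_sp_s\,\mathbb E\Big(\big[h_s(X)-h_{1-s}\{X'+(1-2s)z\}\big]^2\,\Big|\,S=s\Big).\tag{7}$$
Then $F(0)=\Gamma(h)$, and Leibniz's rule gives $\|F\|_\beta\le C$. The conditional mean of (2) is $\sum_jw_jF(\bar Y_j)$. Here $\bar Y_j=\widehat\tau_j-\tau$ is the average of $j$ independent centered vectors $Y_1,\dots,Y_j$ of the form in Lemma 2.

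If $\beta<1$, then $\ell=1$ and $|F(Y_1)-F(0)|\le C|Y_1|^\beta$ for every $h$. This proves the claim.

If $\beta\ge1$, then $F$ is Lipschitz, so Lemma 2 allows us to replace each $F(\bar Y_j)$ by its expectation. Expand $F$ at 0 to degree $\ell-1$. The remainder has expectation $O(\delta^\beta)$. The term of degree $k\ge1$ has expectation proportional to
$$j^{-k}\sum_{b_1,\dots,b_k\le j}\mathbb E\,D^kF(0)[Y_{b_1},\dots,Y_{b_k}].$$
Group the tuples by their pattern of equal indices. A pattern with $q$ classes occurs $j(j-1)\cdots(j-q+1)$ times. It contributes zero if some class is a singleton, so only $q\le k/2$ matters. The expression is thus a polynomial in $1/j$ of degree less than $k$ with no constant term, and the weights $w_j$ annihilate it. The bias is $O(\delta^\beta)$.

**Part (b), $\beta\ge1$.** Put $X^s=\theta(s)+\varepsilon$ and
$$D(u,w)=\mathbb E\{h_0(X^0+u)-h_1(X^1+w)\}^2 .$$
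By independence, $X^s$ has the law of $X$ in group $s$, and $D(0,0)=\Gamma(h)$.

The conditional mean of $\widehat D_{jk}$ is $D(U_j,Z_0+W_{k-1})$ if $k\ge1$, and $D(U_{j-1}-Z_0,0)$ if $k=0$. In both cases it has the same law as $D(U_j,W_k)$. Since $D$ is Lipschitz, Lemma 2 allows us to replace it by its expectation.

Let $Tu(x)=\mathbb Eu(x+Z_0)$. Then
$$\Gamma(h)-\mathbb E\widehat\Gamma(h)=\sum_{j,k=0}^\ell c_jc_k\,\mathbb ED(U_j,W_k)=-2\,\mathbb E\big[\{(I-T)^\ell h_0\}(X^0)\,\{(I-T)^\ell h_1\}(X^1)\big].$$
The terms involving $h_0^2$ or $h_1^2$ vanish because $\sum_jc_j=0$. The cross term factorizes given $\varepsilon$ because $U_j$ and $W_k$ are independent.

Write $\partial_zu(x)=u(x+z)-u(x)$. Then $(T-I)^\ell u=\mathbb E\,\partial_{Z_1}\cdots\partial_{Z_\ell}u$, and
$$|\partial_{z_1}\cdots\partial_{z_\ell}u|\le\|u\|_\beta\,|z_1|\cdots|z_{\ell-1}|\,|z_\ell|^{\beta-\ell+1}.$$
Each factor in the bias is therefore $O(\delta^\beta)$ uniformly, and the bias is $O(\delta^{2\beta})$.

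**Part (b), $\beta<1$.** We use the theorem of Lasry and Lions (1986). If $u$ is bounded and uniformly continuous on a Hilbert space, then
$$x\mapsto\sup_z\inf_y\{u(y)+|y-z|^2/(2\lambda)-|z-x|^2/\lambda\}$$
is differentiable with a $(2/\lambda)$-Lipschitz gradient.

Put $\rho=2^{-k}$. The infimum and the supremum defining $h_{s,k}$ both preserve the $\beta$-Hölder constant. Since $t^\beta-t^2/(2\lambda_k)\le\rho^\beta$ for $t\ge0$, the first lowers the function by at most $\rho^\beta$ and the second raises it by at most $\rho^\beta$. Hence
$$|h_{s,k}-h_s|\le\rho^\beta,\qquad\operatorname{Lip}(\nabla h_{s,k})\le2\rho^{\beta-2},\qquad|\nabla h_{s,k}|\le2\rho^{\beta-1}.$$
The last bound follows from the Hölder condition and a Taylor expansion over distance $\rho$.

Both factors in the $k$th summand of $Q_s$ are thus $O(2^{-k\beta})$. Summing over $k$ gives
$$|Q_s|\le C,\qquad|\nabla_yQ_s|\le CH,\qquad\operatorname{Lip}_y(\nabla_yQ_s)\le C\sum_{k=0}^J2^{k(2-2\beta)}\le C\delta^{2\beta-2},\tag{8}$$
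where $H=\sum_{k=0}^J2^{k(1-2\beta)}$.

Let $a_k=(h_0-h_{0,k})(x)$ and $b_k=(h_1-h_{1,k})(y)$. Summing the identity
$$a_{k-1}b_{k-1}-a_kb_k=\tfrac12(a_{k-1}+a_k)(b_{k-1}-b_k)+\tfrac12(b_{k-1}+b_k)(a_{k-1}-a_k)$$
over $0\le k\le J$ yields
$$h_0(x)h_1(y)=Q_0(x,y)+Q_1(y,x)+a_Jb_J,\qquad|a_Jb_J|\le\delta^{2\beta}.\tag{9}$$

The conditional mean of (4) is $\Phi_h(Z_0)$, where
$$\Phi_h(z)=\sum_s\mathbb E\big[h_s(X^s)^2-2Q_s\{X^s,X^{1-s}+(1-2s)z\}\big].$$
By (9), $|\Phi_h(0)-\Gamma(h)|\le2\delta^{2\beta}$. By (8), $|\nabla\Phi_h(0)|\le CH$ and
$$|\Phi_h(Z_0)-\Phi_h(0)|\le|\nabla\Phi_h(0)^\top Z_0|+C\delta^{2\beta-2}|Z_0|^2 .$$
The second term has mean $O(\delta^{2\beta})$. The first has expected maximum over $\mathcal H$ at most $CH\min(\sqrt{\log N/n},\delta)$. Finally, $H\le C$ if $\beta>1/2$, $H\le C\log n$ if $\beta=1/2$, and $H\delta\le C\delta^{2\beta}$ if $\beta<1/2$. ∎

### A.4 A Lattice Lemma

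For a lattice $\Lambda\subset\mathbb R^d$, let $\mathcal D(y,q)$ be the law on $\Lambda$ with mass proportional to $e^{-q|x-y|^2/2}$. Let $\Lambda^*$ be the dual lattice. Poisson summation states that
$$\sum_{x\in\Lambda}e^{-q|x-y|^2/2}=\frac{(2\pi/q)^{d/2}}{\det\Lambda}\sum_{w\in\Lambda^*}e^{-2\pi^2|w|^2/q}\cos(2\pi w^\top y).\tag{10}$$
The sum is largest at $y=0$. Completing the square then shows that $\varepsilon\sim\mathcal D(0,1)$ satisfies $\mathbb Ee^{u^\top\varepsilon}\le e^{|u|^2/2}$. By symmetry it is centered.

**Lemma 3.** There is a universal $c_1\in(0,1]$ with the following property. For all $d\le n$, there are a lattice $\Lambda\subset\mathbb R^d$ and a homomorphism $\chi$ from $\Lambda$ onto $\{\pm1\}$ such that:

(i) nonzero vectors of $\Lambda$ have norm at least $3\rho$, where $\rho=c_1\sqrt{d/n}$;

(ii) the mean of $\chi$ under $\mathcal D(y,q)$ has absolute value at most $1/3$, for all $y\in\mathbb R^d$ and $0<q\le2n$.

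*Proof.* We use the Conway–Thompson theorem (Milnor and Husemoller, 1973, Chapter II, Theorem 9.5). It gives self-dual lattices in $\mathbb R^d$ with minimal squared norm at least $(1+o(1))d/(2\pi e)$. Using $\mathbb Z^d$ for bounded $d$, we obtain a universal $c_0\in(0,1]$ and, for every $d$, a lattice $\mathbb L=\mathbb L^*$ whose nonzero vectors satisfy $|x|^2\ge c_0d$.

Let $\Lambda=a\mathbb L$ with $a^2=c_0/(2n)$. Then (i) holds with $c_1=c_0/(3\sqrt2)$. Let $\chi$ be the parity of the first coordinate in a basis of $\Lambda$, and let $\Lambda_0$ be its kernel. Since $\Lambda_0\supset2\Lambda$, we have $\Lambda_0^*\subset(2a)^{-1}\mathbb L$.

By a volume argument, at most $(2j+3)^d\le5^{jd}$ points of $\mathbb L$ satisfy $j\le|x|/\sqrt{c_0d}<j+1$, for $j\ge1$. For $q\le2n$, therefore,
$$\sum_{w\in\Lambda_0^*\setminus\{0\}}e^{-2\pi^2|w|^2/q}\le\sum_{x\in\mathbb L\setminus\{0\}}e^{-4|x|^2/c_0}\le\sum_{j\ge1}(5e^{-4})^{jd}\le\frac13 .$$
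Apply (10) to $\Lambda_0$, with the centers corresponding to its two cosets in $\Lambda$. The masses of the two cosets equal a common constant times numbers in $[2/3,4/3]$. This gives (ii). ∎

### A.5 Proof of Theorem 2

**Upper bounds.** Leibniz's rule gives $\|f^\pi(s,\cdot)\|_\beta\le C$. Apply Theorem 1, after rescaling, to $\Pi$ and to $\{f^\pi:\pi\in\Pi\}$. Hoeffding's inequality gives $\mathbb E\max_\Pi|\widehat V-V|\lesssim\sqrt{\log N/n}$. Proposition 1 completes the argument.

**Common design for the lower bounds.** Let $S$ and $A$ be independent fair coins, with $A$ independent of $(S,X)$. Set $\theta(0)=0$, $\theta(1)=\tau$, $R^{(1)}=r(S,X,A)$ and $R^{(2)}=A$. Then $f^\pi=\pi$ and $\Delta_2=\Delta_1$. Only the covariates of group 1 carry information about $\tau$.

The class is $\Pi=\{\pi_+,\pi_-\}$. In each construction one policy has strictly smaller $\Delta_1$, and it is the only member of $\Pi_p$. The other has gap $g=|\Delta_1(\pi_+)-\Delta_1(\pi_-)|$ and absolute regret $|V(\pi_+)-V(\pi_-)|$. We always arrange that this regret is at most $g$, so Assumption 2.4 holds with $L=1$.

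**The lattice experiment.** Take $\Lambda$, $\chi$ and $\rho$ from Lemma 3. Let the errors of group 1 have law $\mathcal D(0,1)$, and give $\tau$ the prior $\mathcal D(0,n)$. For $\tau\in\Lambda$, the covariates of group 1 have law $\mathcal D(\tau,1)$, whose normalizing constant does not depend on $\tau$.

After $k\le n$ such observations, the posterior is $\mathcal D(y,n+k)$ for some $y$. By Lemma 3(ii), *every learner selects $\pi_{-\chi(\tau)}$ with probability at least $1/3$.*

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Put
$$B(x)=\sum_{\lambda\in\Lambda}\chi(\lambda)\,\psi(|x-\lambda|^2/\rho^2).$$
The summands have disjoint supports, so $B=\chi$ on $\Lambda$ and $|B|\le1$. By the chain rule, $\|D^jB\|\le C\rho^{-j}$ for $j\le\ell$, with $C$ free of $d$. Interpolating between orders $\ell-1$ and $\ell$ gives $\|B\|_\beta\le C\rho^{-\beta}$. Choose $b=c\rho^\beta$ with $c$ so small that $\|bB\|_\beta\le1/2$.

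**The term $(d/n)^\beta$ under independence.** Give both groups the error law $\mathcal D(0,1)$, and let
$$\pi_\pm(0,x)=\tfrac12+bB(x),\qquad\pi_\pm(1,x)=\tfrac12\pm bB(x),\qquad r(s,x,a)=b\,s\,a\,B(x).$$
Since $\chi(\varepsilon+\tau)=\chi(\varepsilon)\chi(\tau)$,
$$\Delta_1(\pi_\pm)=b^2\{1\mp\chi(\tau)\}^2,\qquad V(\pi_+)-V(\pi_-)=b^2 .$$
Thus $\Pi_p=\{\pi_{\chi(\tau)}\}$ and $g=4b^2$. It follows that $\mathcal R_{\rm I}\ge b^2/3\gtrsim(d/n)^\beta$.

**The term $(d/n)^{\beta/2}$ under mean independence.** Let the errors of group 0 be zero, and let
$$\pi_\pm(0,x)=1,\qquad\pi_\pm(1,x)=\tfrac12\pm bB(x),\qquad r(s,x,a)=\tfrac12\,s\,a\,B(x).$$
Let $\bar\chi$ be the mean of $\chi$ under $\mathcal D(0,1)$, so that $|\bar\chi|\le1/3$. Averaging over the two groups gives
$$\Delta_1(\pi_\pm)=\tfrac14+b^2\mp\tfrac b2\,\chi(\tau)(1+\bar\chi),\qquad V(\pi_+)-V(\pi_-)=\tfrac b2 .$$
Thus $\Pi_p=\{\pi_{\chi(\tau)}\}$ and $g\ge2b/3$. It follows that $\mathcal R_{\rm M}\ge b/6\gtrsim(d/n)^{\beta/2}$.

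We also verify Remark 2 for this instance. Here $d_{\rm TV}(\pi_+,\pi_-)=2b$, and the excess of $M_\alpha$ at the dominated policy is $\max(\alpha,1-\alpha)g\ge b/3$. So Assumption 4.2(ii) of Bian et al. (2026) holds with $c=1/6$. For $\beta\ge1/2$, we have $\{\pi(s,x+t)-\pi(s,x)\}^2\le|t|$, which gives their Assumption 4.6(ii). The other assumptions hold because the model is additive, there are two policies, $r$ and $f$ are bounded and known, and $f$ does not depend on $x$.

**The term $\kappa_nn^{-1/2}$.** In both groups let $\varepsilon=(U+G/2,0,\dots,0)$, where $U$ is uniform on $[-1/2,1/2]$ and $G$ is an independent standard normal variable. Assumption 2.2 holds, and $\mathbb Ee^{2\pi ik\varepsilon_1}=0$ for every nonzero integer $k$.

Let $K=\lfloor\log_2\sqrt n\rfloor$ if $\beta=1/2$, and $K=0$ otherwise. Put
$$E_0(x)=\sum_{k=0}^K2^{-k\beta}\cos(2^{k+1}\pi x_1),\qquad E_1(x)=\sum_{k=0}^K2^{-k\beta}\sin(2^{k+1}\pi x_1).$$
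Both functions have norm $\|\cdot\|_\beta\le C$. For $\beta=1/2$, this follows from $\sum_k2^{-k/2}\min(2^kt,1)\le C\sqrt t$. For a small constant $c$, let
$$\pi_\pm(0,x)=\tfrac12+cE_0(x),\qquad\pi_\pm(1,x)=\tfrac12\pm cE_1(x).$$

Consider the two shifts $\tau=(\pm t,0,\dots,0)$ with $t=1/(8\sqrt n)$. Orthogonality gives
$$\Delta_1(\pi_\pm)=c^2\sum_{k=0}^K4^{-k\beta}\{1\mp\sin(2^{k+1}\pi\tau_1)\}.$$
Since $2^{k+1}\pi t\le\pi/4$, we have $\sin(2^{k+1}\pi t)\ge2^{k+2}t$. The Pareto optimal policy is therefore $\pi_{\operatorname{sign}\tau_1}$. The gap is the same under both shifts and satisfies
$$1\ge g\ge8c^2(K+1)t\gtrsim\kappa_nn^{-1/2}.$$
Take $r(s,x,a)=g\,s\,a\sin(2\pi x_1)$. Then $V(\pi_+)-V(\pi_-)=cg/2$.

By data processing, the Kullback–Leibler divergence between the two samples is at most $8nt^2=1/8$. By Pinsker's inequality, every learner errs with probability at least $3/8$ under one of the shifts. Hence $\mathcal R_{\rm M}\ge\mathcal R_{\rm I}\gtrsim\kappa_nn^{-1/2}$. Combining the three lower bounds proves the theorem. ∎

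### A.6 Proof of Theorem 3

The claim is trivial if $d$ or $v$ exceeds $n/3$, so suppose that neither does. Under independence, for $|h|,|h'|\le1$,
$$|\Gamma(h)-\Gamma(h')|\le4\sum_s\mathbb E|h_s-h_s'|(X^s)\le16\,\mathbb E|h-h'|(S,X).\tag{11}$$

Use half of the sample to form an $n^{-1/2}$-net $\Pi_0\subset\Pi$ in the empirical $L^1$ distance. Let $\pi^\circ$ be a nearest point of the net to $\pi$. A $[0,1]$-valued VC-subgraph class has $L^1$ and $L^2$ covering numbers at most $(C/t)^{Cv}$ at radius $t\le1$, under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.7). We can therefore take $\log|\Pi_0|\le Cv\log n$.

The class $\{|\pi-\pi'|:\pi,\pi'\in\Pi\}$ obeys a covering bound of the same form. Symmetrization and the entropy integral give
$$\mathbb E\sup_{\pi\in\Pi}\|\pi-\pi^\circ\|_{L^1(P)}\lesssim\sqrt{v/n}.$$

Condition on the first half and on $(\widehat r,\widehat f)$. On the second half, set $\widehat\Delta_1(\pi)=\widehat\Gamma(\pi^\circ)$ and $\widehat\Delta_2(\pi)=\widehat\Gamma(\widehat f^{\pi^\circ})$. Let $\widehat V(\pi)$ be the sample mean of $\widehat r^{\pi^\circ}$. The objective in (1) takes finitely many values, so it has a maximizer.

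We have $|f^\pi-\widehat f^{\pi^\circ}|\le2|\pi-\pi^\circ|+\sum_a|\widehat f-f|$, and the same holds for $r$. Theorem 1(b), Hoeffding's inequality and (11) now bound $\mathbb E\eta$ by the stated rate. Apply Proposition 1. ∎

### A.7 Proof of Theorem 4

**Upper bound.** Use (2) with $\ell=1$, and let $F$ be as in (7). For binary policies, a squared difference equals its absolute value. Condition (5), independence and the Lipschitz property of $f$ give $|F(z)-F(0)|\le C|z|$, both for $h=\pi$ and for $h=f^\pi$. As in Section A.3, the expected maximal error is $O(\sqrt{\log N/n}+\sqrt{d/n})$. Apply Proposition 1.

**Lower bound.** Write $x=(y,u)\in\mathbb R^{d-1}\times\mathbb R$. Use the lattice experiment in $y$, with $\rho=c_1\sqrt{(d-1)/n}$ and error law $\mathcal D(0,1)$ in both groups. Let the last coordinate $U$ be independent and uniform on $[-1,1]$, with no shift. Extend $\chi$ to $\mathbb R^{d-1}$ by its value at a nearest lattice point. Put
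$$\pi_\pm(0,x)=1\{|u|\le\rho,\ \chi(y)=1\},\qquad\pi_\pm(1,x)=1\{|u|\le\rho,\ \chi(y)=\pm1\},$$
and $r(s,x,a)=s\,a\,\chi(y)$. Then
$$\Delta_1(\pi_\pm)=\rho\,1\{\chi(\tau)\ne\pm1\},\qquad V(\pi_+)-V(\pi_-)=\rho/2 .$$
Assumption 2.4 holds, and every learner has worst-case expected absolute regret at least $\rho/6$.

It remains to check (5). If $\delta<\rho$, a perturbation of size at most $\delta$ leaves the nearest lattice point unchanged. A decision can then change only if $\big||U|-\rho\big|\le\delta$. If $\delta\ge\rho$, a decision can change only if $|U|\le2\delta$. Each event has probability at most $2\delta$. ∎

### A.8 Proof of Proposition 2

Here $\ell=1$. By Section A.3, it suffices to bound $F(Y_1)-F(0)$, with $F$ as in (7). We have
$$|F(z)-F(0)|\le4\sum_s\mathbb E\Big[\big|h_{1-s}\{X'+(1-2s)z\}-h_{1-s}(X')\big|\,\Big|\,S=s\Big].$$
Given $S=s$, we have $X'=\Xi+\omega G$ with $\Xi=\theta(1-s)+\varepsilon_0$. Apply Lemma 1 with $\sigma=\omega$, $a=m^{-1/2}$ and $W=(1-2s)\sqrt m\,Y_1$. Its condition holds because $d/(m\omega^2)\le n/m\le C$. Thus $\|F(Y_1)-F(0)\|_{\psi_2}\le Cn^{-1/2}$. Taking the maximum over $\mathcal H$ completes the proof. ∎
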